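# The Limited Value of Complex Mechanisms Under Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller offers one good to one buyer and maximizes worst-case revenue. He knows the first $N\ge2$ moments of the buyer's non-negative valuation, the last as an upper bound. Carrasco et al. (2018) show that the optimal mechanism is a price lottery whose transfer function is the monotonic hull of a polynomial of degree at most $N$. We bound the value of this complexity, uniformly in $N$ and over all interior moment vectors. If the optimal lottery is supported on $K$ intervals, posted prices lose at most a fraction $C/(C+K-1)$ of the maxmin revenue, where $C$ is a universal constant. An example shows that the order $1/K$ is tight. A polynomial of degree three always secures one seventh of the maxmin revenue, whereas degree two secures no fixed fraction. The degree needed in the worst case to secure a fraction $1-\varepsilon$ lies between two powers of $1/\varepsilon$.

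*JEL Code*: C72, D44, D82.
*Keywords*: Robust mechanism design, Moment conditions, Posted prices, Simple mechanisms, Orthogonal polynomials.

## 1 Introduction and related literature

A seller who knows the distribution of the buyer's valuation needs only a posted price. A seller who knows a few moments, and evaluates mechanisms by their worst case, does better by randomizing. Carrasco et al. (2018) characterize his optimal lottery. With $N$ moments its transfer function is the non-negative monotonic hull of a polynomial of degree at most $N$, and its prices may be spread over about $N/2$ disjoint intervals. Better information thus calls for more intricate mechanisms. We ask how far this characterization can be improved if the seller accepts some loss of revenue.

We first show that a large number of price intervals implies a small gain from randomizing. When the optimal lottery occupies one interval, posted prices can lose almost all of the maxmin revenue. As soon as it occupies two, they secure a universal positive fraction. With $K$ intervals they secure a fraction $1-O(1/K)$, and we construct moment vectors for which this rate is attained. The absolute loss never exceeds the mean valuation divided by $K$. These bounds need no bound on valuations and do not depend on $N$.

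We then turn to the degree of the polynomial. For every $N$, some mechanism of degree three guarantees one seventh of the maxmin revenue, and some uniform or log-uniform lottery guarantees one eighth. Degree three cannot be lowered: already with three moments, every mechanism of degree two may earn a negligible share. Finally, degree $O(\varepsilon^{-3})$ suffices for a fraction $1-\varepsilon$, however many moments are known, and an example shows that some power of $1/\varepsilon$ is necessary.

The proofs rest on a count of degrees. Each interval and each isolated positive atom of the worst-case distribution accounts for two known moments. A polynomial can vanish at an atom but not on an interval. Many intervals therefore force many zeros of an orthogonal polynomial to lie below the highest price. We show that these zeros confine all admissible demand curves, near the higher prices, to a narrow band.

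### Related literature

The model, the existence of an equilibrium and the polynomial characterization are due to Carrasco et al. (2018). They also show that posted prices can lose nearly everything when only a mean and a support bound are known. Azar and Micali (2012) derive the robust posted price for a known mean and variance. Chen et al. (2024) develop minimax methods for general convex ambiguity sets.

The closest work on simple mechanisms concerns finite menus. Wang (2025) studies them under support, mean and quantile information. Van Eck et al. (2026) solve the mean–variance problem for every menu size. They find a loss inversely proportional to the number of prices, with a coefficient that grows with dispersion. These papers measure the gain from additional prices when one or two moments are known. Our bounds hold for any number of moments, with constants independent of the moments, and our $K$ is a property of the unrestricted optimum. Guan and Mišić (2023) give conditions under which randomization has no value in robust pricing. The comparison of simple and optimal mechanisms follows Hartline and Roughgarden (2009). Log-uniform lotteries appear in Bergemann and Schlag (2008), Du (2018) and Carrasco et al. (2018).

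Giannakopoulos et al. (2022) and Cristi et al. (2026) use the revenue of a fully informed seller as the benchmark. The latter show that no lottery secures a fixed fraction of it, even when all moments are known. Our benchmark is the maxmin revenue.

Our tools from approximation theory are classical; see Akhiezer (1965), Freud (1971), Szegő (1975) and DeVore and Lorentz (1993).

## 2 Basic definitions

Fix $N\ge2$ and $k=(k_1,\dots,k_N)$. Let $\mathcal F=\mathcal F(k)$ be the set of distributions on $[0,\infty)$ whose $i$-th moment equals $k_i$ for $i<N$ and whose $N$-th moment is at most $k_N$. We maintain the following interiority condition.

**Assumption 1.** $\mathcal F(k')\neq\emptyset$ for all $k'$ in a neighborhood of $k$.

It holds whenever $k$ is the moment vector of a distribution with infinite support.

Write $S_F(p)=F([p,\infty))$. A mechanism is a non-decreasing, right-continuous allocation rule $q:[0,\infty)\to[0,1]$, read as a distribution of prices. Its transfer function $t(\theta)=\int_{[0,\theta]}p\,dq(p)$ satisfies

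$$\mathbb E_Ft=\int pS_F(p)\,dq(p),\qquad \int_0^\infty\frac{dt(\theta)}{\theta}=\int_0^\infty\frac{t(\theta)}{\theta^2}\,d\theta\le1. \tag{1}$$

The inequality is the *resource constraint*. Conversely, every continuous non-decreasing $t$ with $t(0)=0$ that satisfies it is a transfer function.

The *guarantee* of a mechanism is $\inf_{F\in\mathcal F}\mathbb E_Ft$. Let $R$ be the largest guarantee and $D$ the supremum of the guarantees of posted prices. The relative loss from posted prices is $\rho=1-D/R$.

The hull of a polynomial $P$ is $T^P(\theta)=\max\{0,\max_{0\le x\le\theta}P(x)\}$. A mechanism has *degree $m$* if its transfer function is $T^P$ with $\deg P\le m$. A *uniform lottery* is uniform on some $[0,b]$ and has transfer $\min\{\theta,b\}^2/(2b)$. A *log-uniform lottery* has density proportional to $1/p$ on some $[a,b]$.

We use the following results of Carrasco et al. (2018), namely Lemmas 1 and 6 and Propositions 2 and 3 of the November 2017 version.

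> Under Assumption 1, $R>0$ and the zero-sum game in which the seller chooses a mechanism and Nature chooses $F\in\mathcal F$ has a saddle point. Every optimal transfer function equals $T^P$ for some $P=\sum_{i=0}^N\lambda_i\theta^i$ with $\sum_i\lambda_ik_i=R$, where $k_0=1$.

Fix an equilibrium strategy $F^*$ of Nature, and write $S_*$ and $\mathbb E_*$ for $S_{F^*}$ and $\mathbb E_{F^*}$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. Revenue ratios do not depend on the unit of money, so we rescale valuations freely.

## 3 Structure of Nash equilibrium

A *configuration* consists of blocks and gaps. The *blocks* are disjoint intervals $[a_1,b_1],\dots,[a_n,b_n]$ in $(0,\infty)$, listed in increasing order. Some of them, but not all, may be single points. The *gaps* $G_1,\dots,G_g$, also in increasing order, are the intervals $(b_j,a_{j+1})$ and possibly $(0,a_1)$. The *order* is $d=n+g+1$, which equals $2n$ or $2n+1$.

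A distribution has this configuration if its support is the union of the blocks, together with $0$ exactly when $(0,a_1)$ is a gap. It is *equalizing at level $r$* if, in addition, $pS_F(p)\le r$ for all $p$, with equality on every block of positive length.

**Lemma 1.** *$F^*$ is equalizing at level $R$, and its order satisfies $d\le N$. The union $X$ of its blocks of positive length is the support of every optimal lottery. Every $F\in\mathcal F$ has the same moments as $F^*$ below order $d$, and a weakly smaller $d$-th moment.*

All proofs are in the appendices. Let $K$ be the number of intervals in $X$. By Lemma 1 it depends only on $k$, and $K\le n\le N/2$.

The mechanism can be recovered from the configuration. Let $B(\theta)=\prod_j(b_j-\theta)$. For a polynomial $w$ that is positive on $[0,b_n]$, define

$$r_w(\theta)=\int_{G_1\times\dots\times G_g}(-1)^dB(\theta)\prod_i(z_i-\theta)\prod_{i<j}(z_j-z_i)\prod_i|B(z_i)|w(z_i)\,dz. \tag{2}$$

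For $g=0$ this means $r_w=B$. The formula is modeled on Heine's representation of orthogonal polynomials.

**Lemma 2.** *Fix a configuration.*

**(i)** *Up to scale, $r_w$ is the only non-zero polynomial $r$ of degree below $d$ with $r(b_j)=0$ for all $j$ and $\int_{G_i}rw=0$ for all $i$. Its roots are simple. They are the $b_j$ and one point in each gap. The integrand in (2) is non-negative when $\theta$ lies in a block.*

**(ii)** *Suppose also that $w\ge0$ on $[0,\infty)$. For a suitable positive multiple $P_w$ of $\int_{a_1}^\theta r_ww$, the hull $T^{P_w}$ is the transfer function of the lottery with density $P_w'(p)/p$ on the blocks. The hull equals $P_w$ on the blocks, and also at $0$ if $(0,a_1)$ is a gap.*

**Lemma 3.** *Let $F^\circ$ be equalizing at level $r$ and have order $d$, and let $P_1$ be its polynomial for $w=1$. Then $T^{P_1}$ earns at least $r$ against every distribution with the same moments below order $d$ and a weakly smaller $d$-th moment.*

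Applied to $F^*$, Lemma 3 shows that $T^{P_1}$ is optimal. It also supplies examples. If $k$ consists of the first $N\ge d$ moments of an equalizing $F^\circ$, then $R=r$ and $F^\circ$ is an equilibrium strategy of Nature. In particular, the bound $K\le\lfloor N/2\rfloor$ is attained for every $N$.

## 4 Posted prices and the number of intervals

**Proposition 1.** *There is a universal constant $C$ such that, for every $N\ge2$ and every $k$ satisfying Assumption 1,*

$$\text{(i)}\quad R-D\le\frac{k_1}{K},\qquad\qquad\text{(ii)}\quad\rho\le\frac{C}{C+K-1}.$$

Part (i) follows from the Chebyshev–Markov–Stieltjes inequalities and a count of dimensions. It does not imply part (ii), because $k_1/R$ is unbounded for every $K$: the optimal prices may span any number of orders of magnitude. To prove (ii) we show that intervals at low prices sharpen the seller's knowledge of demand at higher prices, and that the effect grows with the distance between them.

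Both bounds have the right order.

**Proposition 2.** *For every sufficiently large $K$ there is a vector of $N=6K+2$ moments, satisfying Assumption 1, for which the optimal lottery has exactly $K$ intervals, $R=1$, $k_1\le3$ and $\rho\ge c/K$.*

In the example the $K$ intervals are flanked by closely spaced atoms. Nature can then add a fast oscillation to the demand curve without changing any known moment, and place one of its troughs near the posted price.

## 5 Mechanisms of low degree

### 5.1 A fixed fraction of the revenue

**Proposition 3.** *For every $N\ge2$ and every $k$ satisfying Assumption 1, some mechanism of degree three guarantees $R/7$, and some uniform or log-uniform lottery guarantees $R/8$.*

The proof uses the log-uniform lottery only when $X$ is the lowest block of $F^*$ and there is no atom at zero. A uniform lottery works in all other cases. The next result shows that the degree cannot be lowered and that neither family of lotteries can be dropped.

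**Proposition 4.** *Let $\varepsilon>0$. Each of the following holds for some $k$ satisfying Assumption 1.*

**(i)** *$N=3$, and every mechanism of degree two, every log-uniform lottery and every posted price guarantees less than $\varepsilon R$.*

**(ii)** *$N=2$, and every uniform lottery guarantees less than $\varepsilon R$.*

Since $K=1$ when $N=3$, part (i) also shows that Proposition 1(ii) cannot be improved at $K=1$.

### 5.2 Almost all of the revenue

**Proposition 5.**

**(i)** *For every $\varepsilon\in(0,1)$, every $N\ge2$ and every $k$ satisfying Assumption 1, some mechanism of degree at most $C\varepsilon^{-3}$ guarantees $(1-\varepsilon)R$.*

**(ii)** *For every sufficiently large $m$ there is a vector of $N=8m$ moments, satisfying Assumption 1, for which no mechanism of degree $m$ guarantees more than $(1-N^{-160})R$.*

The degree needed in the worst case therefore lies between $c\varepsilon^{-1/160}$ and $C\varepsilon^{-3}$.

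Part (i) rests on a dichotomy. Either a posted price is nearly optimal, or $P_1'$ has few roots at the scale of the highest price. In the second case we replace the factor carrying the larger roots by a polynomial of low degree. Formula (2) has a non-negative integrand, so this barely changes the lottery.

## 6 Discussion

The results depend on the use of power moments. Take any atomless lottery with transfer $t$ and mean price $\mu$, supported on $K$ intervals with lowest price $1$ and highest price $b$. Suppose the seller knows only that $\mathbb E_Ft=\kappa$, where $\kappa<t(2)$ and $0<\kappa<1$.

The lottery guarantees $\kappa$. It is optimal, because Nature can equalize at level $\kappa$ on its support. A posted price above $2$ earns nothing against a point mass at a solution of $t(\theta)=\kappa$. Any other price earns at most $2\kappa/\mu$ against the admissible distribution on $\{0,b\}$. Since $\mu$ can be arbitrarily large, Proposition 1(ii) fails for a single general moment condition.

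The results also concern the form of the mechanism, and not the information needed to choose it. The seller may need all $N$ moments to select the right cubic.

## 7 Conclusion

Exact optimality under $N$ moment conditions can require $\lfloor N/2\rfloor$ price intervals. Approximate optimality requires a degree that depends only on the tolerated loss, and the worst-case value of randomizing falls in inverse proportion to the number of intervals.

We have not optimized the constants, and those given by the proofs of Propositions 1(ii) and 2 are very far apart. The exponents in Proposition 5 do not match. The exact exponent, and the largest possible loss from posted prices when $K=2$, remain open.

## Appendix A

### An orthogonal polynomial

In this appendix $F^*$ has $n\ge2$ blocks. Let

$$Q(\theta)=\prod_{i=1}^{n-1}(1-\theta/y_i)$$

be orthogonal to all polynomials of lower degree under the measure $\theta^3dF^*$. Its zeros satisfy $a_1<y_1<\dots<y_{n-1}<b_n$. They cut $(0,\infty)$ into $n$ open *cells*. Put

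$$\tau(x)=\ln Q(-x)=\sum_i\ln(1+x/y_i),\qquad W=\int_{[0,y_1]}\theta^2Q\,dF^*.$$

**Lemma 4.** *For every $F\in\mathcal F$:*

**(i)** *Every cell meets the support of $F^*$. Hence at least $K$ cells meet $X$.*

**(ii)** *$S_F(y_j)\ge S_*(y_{j+1})$ for $1\le j\le n-2$.*

**(iii)** *$\mathbb E_F[\theta^2Q^2]\le W\le2R/\sigma$, where $\sigma=\sum_i1/y_i$.*

*Proof.* (i) The outer cells contain $a_1$ and $b_n$. For an inner cell $(u,v)$, the polynomial $\theta^3Q^2/((\theta-u)(\theta-v))$ has $F^*$-integral zero and is non-negative outside $(u,v)$. Since the support is infinite, it must meet $(u,v)$. Only $n-K$ positive support points lie outside $X$.

(ii) We adapt the Markov–Stieltjes construction. Let $L$ and $U$ have degree at most $2n-1$, a triple zero at $0$, the value $0$ at $y_1,\dots,y_j$, and the value $1$ at $y_{j+1},\dots,y_{n-1}$. Require $L'(y_i)=0$ for $i\ne j$ and $U'(y_i)=0$ for $i\ne j+1$. Each derivative has $n$ prescribed zeros, counted with multiplicity, and $n-2$ more by Rolle's theorem. It therefore has no others, and its positive zeros are simple.

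Both polynomials increase on $(y_j,y_{j+1})$. By alternation, the prescribed critical points $y_i$ are local maxima of $L$ and local minima of $U$. Thus $L\le\mathbf 1_{[y_j,\infty)}$ and $U\ge\mathbf 1_{[y_{j+1},\infty)}$ on $[0,\infty)$. Finally, $U-L$ is $\theta^3Q$ times a polynomial of degree at most $n-3$. Hence

$$S_F(y_j)\ge\mathbb E_FL=\mathbb E_*L=\mathbb E_*U\ge S_*(y_{j+1}).$$

(iii) Lemma 1 and orthogonality give

$$\mathbb E_F[\theta^2Q^2]\le\mathbb E_*[\theta^2Q^2]=\mathbb E_*\big[\theta^2Q^2/(1-\theta/y_1)\big].$$

The last integrand is at most $\theta^2Q$ on $[0,y_1]$ and is non-positive beyond. On $[0,y_1]$ we have $Q\le e^{-\sigma\theta}$, so $W\le\int_0^\infty2\theta e^{-\sigma\theta}S_*(\theta)\,d\theta\le2R/\sigma$. □

For complex $z\notin[0,\infty)$, the polynomial $\theta^2(Q(\theta)^2-Q(z)^2)/(\theta-z)$ has degree $2n-1$ in $\theta$. By Lemma 1,

$$\int\frac{\theta^2}{\theta-z}\,d(F-F^*)=\frac1{Q(z)^2}\int\frac{\theta^2Q(\theta)^2}{\theta-z}\,d(F-F^*). \tag{3}$$

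Let $\varphi$ be a rational function that is bounded at infinity and whose only pole is $-s<0$. Represent $\varphi-\varphi(\infty)$ by Cauchy's formula on the circle $|z+s|=s/2$. On this circle $|\theta-z|\ge s/2$ and $|Q(z)|\ge Q(-s/2)$. The second moments of $F$ and $F^*$ agree, so (3) and Lemma 4(iii) yield

$$\Big|\int\theta^2\varphi\,d(F-F^*)\Big|\le\frac{2W}{Q(-s/2)^2}\max_{|z+s|=s/2}|\varphi(z)|. \tag{4}$$

### Guarantees of posted prices

**Lemma 5.** *There is a universal $\tau_0\ge1$ such that, if $\tau_0\le\tau\le\tau(p)$ and $F\in\mathcal F$, then*

$$pS_F(p)\ge pS_*(p)-\frac{CR}{\tau^4}-C\int_{[p/2,2p]}\frac{\theta\,dF^*}{(1+\tau|\ln(\theta/p)|)^4}.$$

*Proof.* We first build a polynomial minorant of $\chi(u)=\mathbf 1_{\{u\ge1/2\}}$ on $[0,1]$ from a Jackson kernel. For odd $m$, the formula $\kappa(\sin\alpha)=(\sin m\alpha/(m\sin\alpha))^8$ defines a polynomial $\kappa$ of degree below $8m$. It satisfies $0\le\kappa(x)\le C(1+m|x|)^{-8}$ on $[-1,1]$, and $\kappa(x)\ge c$ for $|x|\le1/(2m)$. With $x=u-1/2$, set

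$$A_0(u)=\frac{\int_{-1}^x\kappa}{\int_{-1}^1\kappa},\qquad A_1(u)=m\int_{-1/2}^{1/2}\frac{\kappa(x-y)}{(1+m|y|)^6}\,dy.$$

Then $|\chi-A_0|\le C(1+m|x|)^{-7}$, and $A_1$ lies between two positive constant multiples of $(1+m|x|)^{-6}$. The upper bound on $A_1$ uses $1+m|x|\le(1+m|y|)(1+m|x-y|)$. Choose a constant $C_1$ with $A_0-C_1A_1\le\chi$ and put

$$A(u)=(1-(1-u)^m)^2\,\big(A_0(u)-C_1A_1(u)\big).$$

The first factor is at most $\min\{1,m^2u^2\}$, and is at least $1-2^{1-m}$ for $u\ge1/2$. Hence

$$0\le\chi(u)-A(u)\le Cu^2(1+m|u-1/2|)^{-4}\quad\text{on }[0,1]. \tag{5}$$

The polynomial $A(u)/u^2$ has degree at most $10m$ and is bounded by $C$ on $[0,1]$. By Bernstein's growth inequality it is bounded by $C^m$ for complex $|u|\le3$.

Substitute $u=\theta/(\theta+p)$ and apply (4) with $s=p$ and $\theta^2\varphi(\theta)=A(u)$. On the circle $|u|\le3$, so $|\varphi|\le4C^m/p^2$. Moreover $Q(-p/2)^2\ge e^{\tau(p)}$, and $W\le2Rp$ because $\sigma p\ge\tau(p)\ge1$. Therefore

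$$p\,|\mathbb E_FA(u)-\mathbb E_*A(u)|\le16RC^me^{-\tau}.$$

Take $m$ odd and comparable to a small multiple of $\tau$, so that this is at most $CR\tau^{-4}$.

Now $S_F(p)\ge\mathbb E_FA(u)$, and it remains to integrate (5) against $p\,dF^*$. On $[p/2,2p]$ we have $|u-1/2|\ge c|\ln(\theta/p)|$ and $p\le2\theta$. Elsewhere $|u-1/2|\ge1/6$, and $\mathbb E_*[pu^2]\le R$ because $pu^2$ is a transfer function. □

**Lemma 6.** *Suppose $\rho>0$. There is a universal $C_0$ such that, if $x\in X$ and $C_0/\rho\le\tau\le\tau(x)$, then*

$$\rho(\rho\tau)^4\le\frac CR\int_{[x/4,2x]}\frac{\theta\,dF^*}{(1+|\ln(\theta/x)|/\rho)^4}. \tag{6}$$

*In particular, $\tau(x)\le C\rho^{-5/4}$ for every $x\in X$.*

*Proof.* Let $p=xe^{-v}$ with $v\in[\rho/4,\rho/2]$. Then $p\ge x/2$, so $\tau(p)\ge\tau/2$ by concavity. Also $pS_*(p)\ge(1-\rho/2)R$, whereas the guarantee of $p$ is at most $(1-\rho)R$. Lemma 5 gives

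$$\frac{\rho R}2\le\frac{CR}{\tau^4}+C\int_{[x/4,2x]}\frac{\theta\,dF^*}{(1+\tau|\ln(\theta/p)|)^4}.$$

Average this inequality over $v$. For $\theta\in[xe^{-\rho},x)$ the averaged kernel is at most $C/(\rho\tau)$. Since $S_*(x)=R/x$,

$$\int_{[xe^{-\rho},x)}\theta\,dF^*\le x\big(S_*(xe^{-\rho})-S_*(x)\big)\le(e^\rho-1)R\le2\rho R.$$

These $\theta$ thus contribute at most $CR/\tau$. For large $C_0$, this term and $CR/\tau^4$ add up to at most $\rho R/4$. All other $\theta$ satisfy $|\ln(\theta/p)|\ge(\rho+|\ln(\theta/x)|)/4$, which gives (6).

The integral in (6) is at most $2xS_*(x/4)\le8R$. So either $\tau(x)<C_0/\rho$ or $\rho^5\tau(x)^4\le C$. □

## Appendix B - proofs

**Proof of Lemma 1.** Let $q$ be optimal, with $t=T^P$. By (1) and $R>0$, the polynomial $P$ is non-constant with a negative leading coefficient. Hence

$$\mathbb E_*P\ge\sum_i\lambda_ik_i=R=\mathbb E_*t\ge\mathbb E_*P.$$

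So the support of $F^*$ lies in the compact set $Z=\{\theta\ge0:P(\theta)=t(\theta)\}$. If $\deg P=N$, the $N$-th moment of $F^*$ equals $k_N$.

Let $b>0$ be the right endpoint of a component of $Z$. If $P'(b)>0$, the component would extend beyond $b$. If $P'(b)<0$, then $P$ would exceed $t(b)$ to the left of $b$. Thus $P'(b)=0$, and $Z$ has finitely many components. The function $t$ increases strictly on those of positive length and is locally constant off $Z$.

Since $q$ is a best reply, $pS_*(p)\le R$ everywhere, with equality $q$-almost everywhere. By upper semi-continuity, equality holds on the support $X$ of $q$. Hence $0\notin X$, and $X$ is the union of the components of $Z$ of positive length. On $X$ we have $S_*(p)=R/p$, so $X$ lies in the support of $F^*$. Therefore $F^*$ is equalizing and its blocks are components of $Z$.

The transfer is constant across each gap and equals $P$ at both ends. So $P'$ has a root in each gap, as well as at each $b_j$. This gives $d\le\deg P\le N$. The claim about moments follows, since $d=N$ forces $\deg P=N$. □

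**Proof of Lemma 2.** A non-zero $r$ as in (i) has a root in every gap and at every $b_j$. These are $d-1$ distinct roots, so $r$ has degree exactly $d-1$. Two independent solutions would have a non-zero combination of lower degree, which proves uniqueness.

By the Vandermonde formula, $r_w/B$ is, up to sign, the determinant with first row $(\theta^l)_{l=0}^g$ and further rows $(\int_{G_i}z^l|B|w\,dz)_{l=0}^g$. Integrating it against $|B|w$ over a gap produces two equal rows. As $B$ has constant sign on each gap, $r_w$ is a solution. By (2), its coefficient of $\theta^{d-1}$ is negative. Counting the negative factors shows that the integrand is non-negative on the blocks.

For (ii), the signs of $r_w$ alternate. So $P_w$ increases on the blocks, falls and then returns to its initial value on each gap, and decreases after $b_n$. If $(0,a_1)$ is not a gap, $P_w$ is negative there. The hull is therefore as described. The multiple is chosen to give the lottery mass one. □

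**Proof of Lemma 3.** The polynomial $P_1$ has degree $d$ and a negative leading coefficient. Hence $\mathbb E_FT^{P_1}\ge\mathbb E_FP_1\ge\mathbb E_{F^\circ}P_1=\mathbb E_{F^\circ}T^{P_1}=r$, where the last step uses (1). □

**Proof of Proposition 1(i).** Let $\Gamma=\sum_{j=0}^np_j^2$, where the $p_j$ are the orthonormal polynomials of $F^*$. We use the Chebyshev–Markov–Stieltjes theorem (Akhiezer 1965, Chapter 2; Freud 1971, Chapter I). It states that for every real $x$ we have $F^*(\{x\})\le1/\Gamma(x)$, and that there are polynomials $L\le\mathbf 1_{[x,\infty)}\le U$ of degree at most $2n$ with $\mathbb E_*[U-L]=1/\Gamma(x)$.

Since $L$ is bounded above, its coefficient of $\theta^{2n}$ is non-positive. By Lemma 1, every $F\in\mathcal F$ satisfies $S_F(x)\ge\mathbb E_*L\ge S_*(x)-1/\Gamma(x)$. For $x\in X$ this gives

$$(R-D)\,\Gamma(x)\le x.$$

Now $\mathbb E_*\Gamma=n+1$. At most $n-K+1$ support points lie outside $X$, and each contributes at most one to this integral. So $\int_X\Gamma\,dF^*\ge K$. Integrating the displayed inequality over $X$ gives $K(R-D)\le k_1$. □

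**Proof of Proposition 1(ii).** It suffices to show that $\rho\le1-c$ for $K\ge2$ and that $\rho\le C/K$ for $K\ge4$.

Let $K\ge2$. By Lemma 4(i), some $x\in X$ exceeds $y_1$. Rescale so that $x=1$. Then $S_*(1)=R$, $W\le2R$ and $Q(-s/2)\ge s/2$. For $s\ge1$, the function

$$f(\theta)=\frac{\theta^2(\theta-1/4)}{(\theta+s)^3}$$

is at most $\mathbf 1_{[1/4,\infty)}$ and increases on $[1/4,\infty)$. We have $\int_{[0,1/4]}\theta^2dF^*\le R/2$, and $|f(z)/z^2|\le16/s^2$ on the circle in (4). Therefore

$$S_F(1/4)\ge\mathbb E_Ff\ge R\left(\frac3{4(1+s)^3}-\frac1{8s^3}-\frac{256}{s^4}\right).$$

The bracket is positive for $s=1000$, so $D\ge cR$.

Now let $K\ge4$. We may assume that $\rho K\ge8C_0$. Choose points $x_1<\dots<x_K$ of $X$ in distinct cells. Between $x_i$ and $x_{i+2}$ lie two consecutive zeros $y_j<y_{j+1}$. Lemma 4(ii) gives $D\ge y_jS_*(y_{j+1})\ge Rx_i/x_{i+2}$. Hence $\ln(x_{i+2}/x_i)\ge\rho$, and

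$$\sum_i(1+|\ln(\theta/x_i)|/\rho)^{-4}\le C\quad\text{for all }\theta>0. \tag{7}$$

Put $h=\lceil K/2\rceil$. For $l\ge0$, let $n_l$ be the number of the $x_i$ in $[e^lx_h,e^{l+1}x_h)$. At least $K/4$ zeros of $Q$ lie below $x_h$, so each of these $n_l$ points satisfies

$$\tau(x_i)\ge\frac K4\ln(1+e^l)\ge\frac{K(l+1)}8.$$

Sum (6) over them, with $\tau=K(l+1)/8$. All the integrals are over subsets of $[e^lx_h/4,\,2e^{l+1}x_h]$, on which $\int\theta\,dF^*\le8eR$. By (7),

$$\rho\,n_l\le C\big(\rho K(l+1)\big)^{-4}.$$

Since $\sum_ln_l\ge K/2$, summing over $l$ gives $(\rho K)^5\le C$. □

**Proof of Proposition 2.** Parametrize $[1,3]$ by $\theta=2-\cos\alpha$ with $\alpha\in[0,\pi]$. Let $h(\alpha)=1/\theta$ and $\eta=10^{-5}$. Let $S_0$ be the continuous function that equals $h$ on $[\eta,\pi-\eta]$, has slope $-\eta/30$ on $[0,\eta]$, and has slope $-\eta$ on $[\pi-\eta,\pi]$. From $(\sin\alpha)/9\le-h'\le\sin\alpha$ we obtain $0<S_0<h$ outside $[\eta,\pi-\eta]$, and $S_0'\le-\eta/30$ throughout.

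Divide each of the two end intervals into $K$ equal pieces. Also choose $K-1$ disjoint closed pieces inside $(\eta,\pi-\eta)$, on each of which $S_0$ falls by at most $\eta^2/K$. On every piece, taken as $(\alpha,\alpha']$, replace $S_0$ by the constant $S_0(\alpha')$. Call the result $S^\circ$. Extend it to a survival function by giving it the value $1$ for $\theta\le1/2$, the value $S_0(0)$ for $1/2<\theta\le1$, and the value $0$ for $\theta>3$.

The resulting distribution is equalizing at level $1$. It has $K$ intervals, $2K+1$ isolated atoms and no atom at zero, so its order is $N=6K+2\le7K$. Let $k$ be its first $N$ moments. By Lemmas 1 and 3, $R=1$ and the optimal lottery has $K$ intervals. Clearly $k_1\le3$.

Consider a posted price. Unless it has the form $2-\cos\alpha_0$ with $\alpha_0\in[\eta/2,\pi-\eta/2]$, it earns at most $1-c$ against $S^\circ$, because $S^\circ\le S_0$ and $S_0$ does not depend on $K$. So suppose it has this form.

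The function $\zeta=S^\circ-S_0$ satisfies $|\zeta|\le7\eta^2/N$. Let $V$ be the de la Vallée Poussin mean of its odd periodic extension. This is a sine polynomial of degree below $2N$, with the same first $N$ coefficients as $\zeta$ and with $|V|\le3\sup|\zeta|\le21\eta^2/N$. Bernstein's inequality gives $|V'|\le42\eta^2$. For $N<l\le2N$, define

$$S_l^\pm=S_0+V\pm\frac{\eta}{120N}\sin l\alpha.$$

Its slope is at most $-\eta/30+42\eta^2+\eta/60<0$, and it agrees with $S_0$ at $0$ and $\pi$. Extended as before, it is a survival function.

The difference $S_l^\pm-S^\circ$ is orthogonal on $[0,\pi]$ to $\sin\alpha,\dots,\sin N\alpha$. Since $d\theta=\sin\alpha\,d\alpha$, it is orthogonal on $[1,3]$ to all polynomials in $\theta$ of degree below $N$. Thus $S_l^\pm$ has moments $k$.

The average of $\sin^2l\alpha_0$ over $N<l\le2N$ is at least $1/2-1/(2N\sin\alpha_0)$, which exceeds $1/4$ for large $K$. For some $l$ and some sign, therefore,

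$$S_l^\pm(\alpha_0)\le h(\alpha_0)+\frac{21\eta^2}N-\frac\eta{240N}\le h(\alpha_0)-\frac\eta{480N}.$$

The price then earns at most $1-\eta/(480N)$. □

**Proof of Proposition 3.** There are three cases.

*Case 1: $n\ge2$ and some $x\in X$ satisfies $x\ge y_1$.* Rescale so that $x=1$, and let $f(\theta)=\theta^2/(1+\theta)^2$ and $v_i=1/(1+y_i)$. Differentiating (3) at $z=-1$ gives $\int f\,d(F-F^*)=\int\theta^2Q^2\psi\,d(F-F^*)$, where

$$\psi(\theta)=\left(\frac1{(1+\theta)^2}+\frac{2\sum_iv_i}{1+\theta}\right)\prod_i(1-v_i)^2.$$

The function $(1+2v)(1-v)^2$ decreases from $1$ on $[0,1]$, and $v_1\ge1/2$. Hence $0\le\psi\le\prod_i(1+2v_i)(1-v_i)^2\le1/2$, and $\mathbb E_Ff\ge\mathbb E_*f-W/2$.

On $[0,y_1]$ we have $\theta^2Q\le\theta^2(1-\theta)\le2f$, and $Q(y_1)=0$. So $W/2\le\int_{[0,1)}f\,dF^*$, and

$$\mathbb E_Ff\ge f(1)S_*(1)=R/4.$$

The uniform lottery on $[0,1]$ has transfer at least $f/2$, so it guarantees $R/8$.

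Next let $P=\theta^2(1-2\theta/(3\sqrt3))$. This cubic peaks at $P(\sqrt3)=1$. It dominates $f$ on $[0,\sqrt3]$ by convexity of $(1+\theta)^{-2}$, so $T^P\ge f$. Since $\int dT^P/\theta=\sqrt3$, the mechanism $T^P/\sqrt3$ guarantees $R/(4\sqrt3)>R/7$.

Outside Case 1, either $n=1$ or each of the $n-1$ cells above $y_1$ contains an isolated atom. Thus $X=[a,b]$ is the lowest block. Let $P=P_1$ and $t=T^P$, which is optimal.

*Case 2: there is no atom at zero.* All roots of $P'$ are real and at least $b$. Set $f(x)=P'(a+x)/P'(a)$ on $[0,b-a]$ and $f=0$ beyond, and let $\ell=\int f$. The function $f$ is non-increasing and log-concave. Hence

$$t(\theta)\le P'(a)\min\{(\theta-a)_+,\ell\}.$$

The difference $f(x)-e^{-x/\ell}$ has integral zero and changes sign once, from positive to negative. It follows that

$$\frac1{P'(a)}=\int_0^\infty\frac{f(x)}{a+x}\,dx\ge\int_0^\infty\frac{e^{-x/\ell}}{a+x}\,dx\ge\frac{\ln(1+\ell/a)}e.$$

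So the log-uniform lottery on $[a,a+\ell]$ has transfer at least $t/e$ and guarantees $R/e$.

The hull of $2(\theta-a)-(\theta-a)^2/\ell$ dominates $\min\{(\theta-a)_+,\ell\}$ and uses at most $2\ln(1+\ell/a)$ of the resource. After normalization it guarantees $R/(2e)$.

*Case 3: there is an atom at zero.* Now $P'$ has one root $z_0\in(0,a)$, and its other roots $z$ are real and at least $b$. The price density is proportional to $(1-z_0/p)\prod_z(1-p/z)$ on $[a,b]$, so it is log-concave. Let $\mu$ be the mean price.

We use a standard argument (Barlow and Proschan 1965). The function $H=-\ln(1-q)$ is convex, vanishes at $0$ and has mean one under $q$. By Jensen's inequality $H(\mu)\le1$, so $q(\theta)\le H(\theta)\le\theta/\mu$ for $\theta\le\mu$. Hence

$$t(\theta)\le\min\{\theta q(\theta),\mu\}\le\min\{\theta,\mu\}^2/\mu.$$

The uniform lottery on $[0,\mu]$ has transfer at least $t/2$. The hull of $\theta^2/\mu-2\theta^3/(3\mu^2)$ satisfies the resource constraint and is at least $t/3$. □

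**Proof of Proposition 4.** (i) Take $\Lambda>e$, $0<\kappa<1/(2\Lambda^2)$ and $k=(\kappa\Lambda,\kappa,\kappa)$. Assumption 1 holds because $k_1^2<k_2$ and $k_2^2<k_1k_3$. The hull of $\frac34\theta^2(1-\theta/2)$ satisfies the resource constraint, so $R\ge3\kappa/8$.

For $y\in[2\kappa\Lambda,1/\Lambda]$, let $F_y$ put the masses

$$\frac{\kappa(\Lambda-1)}{y(1-y)}\le\frac{\kappa\Lambda}y\quad\text{at }y,\qquad\frac{\kappa(1-\Lambda y)}{1-y}\le\kappa\quad\text{at }1,$$

and the rest at zero. Its first two moments are $\kappa\Lambda$ and $\kappa$. Its support lies in $[0,1]$, so its third moment is at most $\kappa$ and $F_y\in\mathcal F$.

Each mechanism in the statement has a transfer $t$ that vanishes on some $[0,a)$ and is concave on $[a,\infty)$. If $a>1/\Lambda$, it earns nothing against $F_{1/\Lambda}$. Otherwise $t(\theta)\ge t(1)(\theta-1/\Lambda)$ on $[1/\Lambda,1]$, and (1) gives $t(1)\le1/(\ln\Lambda-1)$. Again by (1), some admissible $y$ satisfies $t(y)/y\le1/\ln(1/(2\kappa\Lambda^2))$. Against this $F_y$ the revenue is at most

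$$\kappa\left(\frac\Lambda{\ln(1/(2\kappa\Lambda^2))}+\frac1{\ln\Lambda-1}\right).$$

Take $\Lambda$ large and then $\kappa$ small.

(ii) The equalizing distribution at level $1$ with the single block $[1,M]$ has $k_1=1+\ln M$ and $k_2=2M-1$. For these moments $R=1$. The uniform lottery on $[0,b]$ earns at most $k_1^2/(2b)$ against the point mass at $k_1$. It earns at most $bk_1^2/(2k_2)$ against the distribution on $\{0,k_2/k_1\}$ with mean $k_1$. Its guarantee is thus at most $k_1^2/(2\sqrt{k_2})$, which vanishes as $M\to\infty$. □

**Proof of Proposition 5(i).** If $\rho<\varepsilon/2$, take a price $p$ that guarantees $(1-\varepsilon/2)R$. Lemma 2 gives a lottery of degree two on $[(1-\varepsilon/2)p,\,p]$, and this lottery guarantees $(1-\varepsilon)R$. If $n=1$, then $P_1$ has degree at most three. So assume $\rho\ge\varepsilon/2$ and $n\ge2$. Let $P=P_1$, and rescale so that $\max X=b_{j_0}=1$.

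*Step 1: counting roots.* The blocks after $j_0$ are points. By Lemma 4(i), $y_{j-1}<b_j$ for $j\ge\max\{j_0,2\}$. Hence for all $j\ge2$,

$$\min\{1,1/b_j\}\le\min\{1,1/y_{j-1}\}\le2\ln(1+1/y_{j-1}).$$

Apart from the $b_j$, the polynomial $P'$ has one root in each gap. Summing over all roots $z$ of $P'$ and using Lemma 6,

$$\sum_z\min\{1,1/z\}\le M:=\lceil3+4\tau(1)\rceil\le C\varepsilon^{-5/4}. \tag{8}$$

In particular, at most $vM$ roots lie in $[0,v]$ for $v\ge1$.

*Step 2: choosing a cut.* Let $J\ge j_0$ be the first index with $J=n$ or $b_{J+1}-b_J\ge1/(2M)$. At most $2M$ roots lie in $[0,2]$, so $b_J<2$ and $J\le2M$. If $J=n$, then $\deg P\le2M+1$ and we are done.

Otherwise let $z_*=b_J+\Delta$ be the root of $P'$ in the gap $(b_J,b_{J+1})$. We claim that $\Delta>1/(40M^2)$. On this gap write

$$P'(\theta)=(\theta-b_J)(\theta-z_*)\,u(\theta)\,v(\theta),\qquad v(\theta)=\prod_{z\ge b_{J+1}}(1-\theta/z),$$

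where $u$ is positive and non-decreasing. On $[b_J,b_J+1/(4M)]$, splitting the roots at $4$ and using (8) gives $-v'/v\le16M^2+3M\le20M^2$.

If the claim failed, $v$ would fall by a factor of at most $e$ on $[b_J,b_J+2\Delta]$. The negative part of $\int P'$ over the gap is at most $u(z_*)v(b_J)\Delta^3/6$. The positive part would be at least $5u(z_*)v(b_J)\Delta^3/(6e)$. This is impossible, since the two parts are equal.

*Step 3: replacing the large roots.* Let $w(\theta)=\prod_{z>b_J}(1-\theta/z)$. By Step 2 and (8),

$$w\ge(160M^2)^{-4M}e^{-4M}\quad\text{on }[0,b_J].$$

Consider the ellipse with foci $0$ and $b_J$ that passes through $b_J+1/(80M^2)$. Inside it, $w$ has no zeros and $|w|\le e^{3M}$. The sum of its semi-axes, divided by $b_J/2$, is some $\beta\ge1+c/M$. By Bernstein's theorem on analytic functions, a polynomial of degree $m$ approximates $\sqrt w$ on $[0,b_J]$ within $2e^{3M/2}\beta^{-m}/(\beta-1)$. Squaring it, we obtain a non-negative polynomial $\tilde w$ of degree at most $CM^2\ln(M/\varepsilon)$ with

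$$|\tilde w/w-1|\le\varepsilon':=\varepsilon/(4M+2)\quad\text{on }[0,b_J].$$

Apply Lemma 2 to the first $J$ blocks and the gaps below $b_J$. By part (i), $P'$ is a positive multiple of $r_ww$. The integrand in (2) is non-negative on $X$ and contains at most $2M$ factors of $w$. Thus on $X$ the function $r_{\tilde w}\tilde w$ lies between $(1-\varepsilon')^{2M+1}r_ww$ and $(1+\varepsilon')^{2M+1}r_ww$.

After normalization, the price density of $T^{P_{\tilde w}}$ is at least $1-\varepsilon$ times that of $T^P$. Its guarantee is therefore at least $(1-\varepsilon)R$. Its degree is at most $2M+1+\deg\tilde w\le C\varepsilon^{-3}$. □

**Proof of Proposition 5(ii).** Put $K=4m$, $N=2K$ and $\gamma=N^{-40}$. Let $Y(\theta)=\cos((K-1)\arccos(\theta-2))$ be the Chebyshev polynomial on $[1,3]$, with zeros $b_1<\dots<b_{K-1}$.

Let $F^*$ have survival function $\min\{1,1/\theta\}$ on $[0,3]$ and zero beyond, except that it equals $1/(b_j+\gamma)$ on each $(b_j,b_j+\gamma]$. This distribution is equalizing at level $1$ and has order $N$. Taking $k$ to be its moments gives $R=1$. It has density at least $1/9$ on $X$ and an atom of size at least $\gamma/9$ at each $b_j$.

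Suppose that a mechanism $(q,t)$ of degree $m$ guarantees more than $1-\gamma^4$. We use moment duality (Karlin and Studden 1966): the minimum of $\mathbb E_Ft$ over distributions on $[0,4]$ with moments $k$ equals the supremum of $\mathbb E_*P$ over polynomials $P$ of degree at most $N$ with $P\le t$ on $[0,4]$. Choose such a $P$ with $\mathbb E_*P\ge1-\gamma^4$. Since $\mathbb E_*t\le1$,

$$\mathbb E_*[t-P]\le\gamma^4,\qquad\int(1-pS_*(p))\,dq(p)\le\gamma^4. \tag{9}$$

*Step 1: $t$ is close to $P$.* By (9) and $0\le t\le3$ on $X$, we have $\int_X|P|\,d\theta\le C$. Let $I=[1-\gamma,3]$. Nikolskii's inequality gives

$$\max_I|P|\le CN^2\int_I|P|\le CN^2\big(1+K\gamma\max_I|P|\big),$$

so $\max_I|P|\le CN^2$. By Markov's inequality, the first three derivatives of $P$ are bounded on $I$ by $L=CN^8$.

For $\theta\in[1,3-2\gamma]$, the set $X\cap[\theta,\theta+2\gamma]$ has length at least $\gamma$. By (9) it contains a point where $t-P\le9\gamma^3$. Since $t$ is monotone, $0\le t(\theta)-P(\theta)\le CL\gamma$. Therefore

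$$\left|\frac{t(\theta+\sqrt\gamma)-t(\theta)}{\sqrt\gamma}-P'(\theta)\right|\le CL\sqrt\gamma\quad\text{on }[1,3-2\sqrt\gamma]. \tag{10}$$

It follows that $P'\ge-CL\sqrt\gamma$ on all of $[1,3]$.

*Step 2: $P'$ nearly has a double root at each $b_j$.* The atom at $b_j$ and (9) give $t(b_j)\le P(b_j)+9\gamma^3$. Prices in $(b_j,b_j+\gamma/2]$ satisfy $1-pS_*(p)\ge\gamma/6$, so $t(b_j+\gamma/2)\le t(b_j)+18\gamma^3$. Hence $P(b_j+\gamma/2)\le P(b_j)+27\gamma^3$, and $P'(b_j)\le CL\gamma$. Expanding $P'$ at $b_j\pm\gamma^{1/4}$ and using its lower bound gives $|P''(b_j)|\le CL\gamma^{1/4}$.

Write $P'=Y^2\ell+H$, with $\ell$ affine and $\deg H\le2K-3$. The standard bound for Hermite interpolation at Chebyshev nodes (Szegő 1975, Chapter XIV) gives, as $m\to\infty$,

$$\max_{[1,3]}|H|\le\max_j|P'(b_j)|+4\max_j|P''(b_j)|=o(1).$$

*Step 3: counting oscillations.* By (9), $t(1-\gamma)\le\gamma^3$, so $P(1)\le o(1)$. Also $\max_{[1,3]}P\ge1-\gamma^4$. Thus $P'$, and hence $\ell$, reaches $1/2-o(1)$ on $[1,3]$. At both endpoints $Y^2=1$, so $\ell\ge-o(1)$ there. Therefore $\ell\ge1/5$ on $[1,2]$ or on $[2,3]$.

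That half contains at least $K/3$ interior points with $Y^2=1$, separated by zeros of $Y$. By (10), the set $\{t'>1/10\}$ has at least $K/3>m$ components.

But $t$ has degree $m$. Apart from finitely many points, $t'$ equals a fixed polynomial of degree below $m$ on at most $m/2$ intervals and vanishes elsewhere. That polynomial exceeds $1/10$ on at most $(m+1)/2$ intervals. So the set has at most $m$ components, a contradiction. □
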